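# A short proof of error estimates for variational regularization with noise in data and operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the abstract error bounds of Hohage and Werner for variational regularization with perturbed data and operator. The hypotheses are theirs: a variational source condition, a bound on the effective noise level, and an interpolation-type smoothing property, together with their conditions on the data fidelity term, the exponents, and the noise level. The sum of the loss and the scaled residual satisfies one scalar inequality, and the bounds follow by asking which of its two terms dominates. A clause of the original theorem on a limiting exponent, which its standing hypothesis excludes, fails as printed and is proved in corrected form.

**Key words.** inverse problem, variational regularization, variational source condition, error bounds, operator noise

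**AMS subject classifications.** 65J20, 47A52

## 1. Introduction

Consider an operator $F:D(F)\subset\mathcal X\to\mathcal Y$ between normed spaces and an unknown $u^\dagger\in D(F)$ with exact data $g^\dagger:=F(u^\dagger)$. In place of $g^\dagger$ and $F$, one is given observations $g^{\rm obs}$ and an approximate operator $F_h:D(F)\to\mathcal Y_h$. The unknown is estimated by

$$
\hat u_\alpha\in\operatorname*{argmin}_{u\in D(F)}\Big[\frac1\alpha\,\mathcal S(F_h(u);g^{\rm obs})+\mathcal R(u)\Big],\qquad \alpha>0, \tag{1.1}
$$

where the data fidelity term $\mathcal S(\cdot;g^{\rm obs})$ and the penalty $\mathcal R$ take values in $(-\infty,\infty]$. All statements below concern an arbitrary global minimizer, whenever one exists.

Hohage and Werner [5, Theorems 3.1 and 3.4] bound a loss $\ell(\hat u_\alpha,u^\dagger)$ under three kinds of conditions.

- **(A) Smoothness of the solution:** $u^\dagger$ satisfies a variational source condition.
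- **(B) Size of the perturbations:** the effect of $g^{\rm obs}$ and $F_h$ is bounded in terms of a possibly stronger norm of $F(u)-g^\dagger$.
- **(C) Smoothing by the operator:** this stronger norm is controlled by the loss and an ideal residual $\mathcal T(F(u);g^\dagger)$.

The difficulty is that the bound in (B) depends on the quantities to be estimated. We resolve this by estimating the single number

$$
E:=\ell(\hat u_\alpha,u^\dagger)+\frac1{2\alpha}\,\mathcal T(F(\hat u_\alpha);g^\dagger). \tag{1.2}
$$

It dominates both quantities in (C), so the three conditions combine to an inequality $E\le a+bE^\kappa$. Hence $E\le 2a$ or $E^{1-\kappa}<2b$. For $\kappa<1$ and $\kappa=1$, this gives the two parts of [5, Theorem 3.1].

Let us compare this with earlier arguments. The proof in [5] first derives separate estimates for the loss and the residual. It substitutes the residual estimate into the noise bound and solves for the noise term by Young's inequality. It then substitutes the result into the loss estimate and solves again by a second Young inequality. This scheme was introduced for white noise by Weidling, Sprung, and Hohage [9, Theorem 2.6] and adapted in [3, Theorem 6.4]. We know of no shorter published proof of the general theorem. The argument below needs neither Young's inequality nor an intermediate estimate of the noise term, and it also bounds the residual.

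The ingredients are known. The first step, which combines minimality with the source condition, is as in [1, 4, 5]. Adding the prediction error and the weighted penalty into one quantity is standard for penalized least squares; see [6, eq. (2)] and [7, eq. (2.4)]. So is the distinction of cases by the dominant term; see [8, Chapter 10]. For deterministic noise, loss and residual are kept together in the proof of [11, Theorem 1]. Our contribution is the observation that, with the weight in (1.2), these devices replace the whole two-stage argument in the generality of [5].

One clause needs a correction. Theorem 3.1 of [5] assumes $\mu\theta<t$, in the notation introduced below, but its last sentence makes a claim for $\mu\theta=t$. We prove everything asserted under $\mu\theta<t$. For $\mu\theta=t$ we prove a corrected bound and give a counterexample to the printed one.

Section 2 lists the assumptions, and Section 3 contains the error bounds with their proofs. Section 4 discusses white noise and the limiting case, and Section 5 concludes.

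## 2. Assumptions and preparations

The assumptions are those of [5]. We fix a loss $\ell:\mathcal X\times\mathcal X\to[0,\infty]$ and an ideal data fidelity term $\mathcal T:\mathcal Y\times\mathcal Y\to[0,\infty]$. The numbers $\mathcal R(u^\dagger)$ and $\mathcal S(F_h(u^\dagger);g^{\rm obs})$, which are subtracted below, are understood to be finite. We set $0^0:=1$.

### 2.1. Bounds on the approximation error

Conditions of the following type go back to [2].

**Assumption A.** *There is a continuous increasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ such that*

$$
\ell(u,u^\dagger)\le\mathcal R(u)-\mathcal R(u^\dagger)+\varphi\big(\mathcal T(F(u);g^\dagger)\big)\quad\text{for all }u\in D(F). \tag{2.1}
$$

As in [1], the approximation error is described by the nondecreasing function

$$
\varphi_{\rm app}(\alpha):=\sup_{\tau\ge0}\Big[\varphi(\tau)-\frac\tau\alpha\Big]\in[0,\infty]. \tag{2.2}
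$$

### 2.2. Bounds on the errors in data and operator

The effective noise level [10, 5] is

$$
\operatorname{err}(u):=\mathcal T(F(u);g^\dagger)-\mathcal S(F_h(u);g^{\rm obs})+\mathcal S(F_h(u^\dagger);g^{\rm obs}). \tag{2.3}
$$

**Assumption B.** *There are a Banach space $\mathcal Y_{\rm d}\subset\mathcal Y$ containing the range of $F$, numbers $\eta_0,\eta_1\ge0$, and an exponent $\mu\ge1$ such that*

$$
\operatorname{err}(u)\le\eta_0+\eta_1\|F(u)-g^\dagger\|_{\mathcal Y_{\rm d}}^\mu\quad\text{for all }u\in D(F). \tag{2.4}
$$

The numbers $\eta_0,\eta_1$ may be random. In that case, everything below holds for each realization that satisfies the hypotheses.

Under Assumptions A and B, the number $E$ in (1.2) is finite. Indeed, comparison with $u^\dagger$ shows that both terms in (1.1) are finite at $\hat u_\alpha$. The residual is then finite by (2.3) and (2.4), and the loss by (2.1).

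### 2.3. Smoothing properties of $F$

The smoothing property has a multiplicative and an additive form.

**Assumption C1.** *There are $\theta\in[0,1]$, $C_\theta>0$, and $r\ge1$ such that*

$$
\|F(u)-g^\dagger\|_{\mathcal Y_{\rm d}}\le C_\theta\|F(u)-g^\dagger\|_{\mathcal Y}^\theta\,\ell(u,u^\dagger)^{(1-\theta)/r}\quad\text{for all }u\in D(F). \tag{2.5}
$$

**Assumption C2.** *There are $r\ge1$, $\delta_0>0$, and $\gamma:[0,\delta_0]\to[0,\infty)$ such that*

$$
\|F(u)-g^\dagger\|_{\mathcal Y_{\rm d}}\le\gamma(\delta)\,\ell(u,u^\dagger)^{1/r}+\frac1\delta\|F(u)-g^\dagger\|_{\mathcal Y}\quad\text{for all }u\in D(F),\ \delta\in(0,\delta_0). \tag{2.6}
$$

Either form is used together with the condition that, for some $C_{\mathcal T}\ge0$ and $t\ge1$,

$$
\|F(u)-g^\dagger\|_{\mathcal Y}\le C_{\mathcal T}\,\mathcal T(F(u);g^\dagger)^{1/t}\quad\text{for all }u\in D(F). \tag{2.7}
$$

## 3. Error bounds

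Throughout this section,

$$
a:=\frac{\eta_0}\alpha+\varphi_{\rm app}(2\alpha).
$$

Since $\ell(\hat u_\alpha,u^\dagger)\le E$, every bound on $E$ is a bound on the loss.

**Theorem 3.1.** *Let Assumptions A and B hold. If $\eta_1=0$, then $E\le a$. If $\eta_1>0$, suppose in addition that Assumption C1 and (2.7) hold, and set*

$$
\beta:=\frac{\mu\theta}t,\qquad \kappa:=\beta+\frac{\mu(1-\theta)}r,\qquad K:=C_\theta^\mu C_{\mathcal T}^{\mu\theta},\qquad b:=2^\beta K\eta_1\alpha^{\beta-1}.
$$

*(a) If $\kappa<1$, then $E\le\max\{2a,\,(2b)^{1/(1-\kappa)}\}$.*

*(b) If $\kappa=1$ and $2b\le1$, then $E\le2a$.*

*(c) If $\kappa=\beta=1$ and $K\eta_1<1$, then*

$$
\ell(\hat u_\alpha,u^\dagger)\le\frac{\eta_0}{\alpha}+\varphi_{\rm app}\Big(\frac{\alpha}{1-K\eta_1}\Big).
$$

*Proof.* Write $L:=\ell(\hat u_\alpha,u^\dagger)$, $T:=\mathcal T(F(\hat u_\alpha);g^\dagger)$, and $N:=\|F(\hat u_\alpha)-g^\dagger\|_{\mathcal Y_{\rm d}}$. Comparing $\hat u_\alpha$ with $u^\dagger$ in (1.1) gives $\mathcal R(\hat u_\alpha)-\mathcal R(u^\dagger)\le(\operatorname{err}(\hat u_\alpha)-T)/\alpha$. By (2.1) and (2.4), therefore,

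$$
L\le\frac{\eta_0+\eta_1N^\mu}\alpha+\varphi(T)-\frac T\alpha. \tag{3.1}
$$

Adding $T/(2\alpha)$ to both sides and using (2.2), we get

$$
E\le a+\frac{\eta_1}\alpha N^\mu. \tag{3.2}
$$

This settles the case $\eta_1=0$. Otherwise, since $L\le E$ and $T\le2\alpha E$, conditions (2.5) and (2.7) give

$$
N^\mu\le K\,T^\beta L^{\kappa-\beta}\le K(2\alpha)^\beta E^\kappa,
$$

so that

$$
E\le a+bE^\kappa. \tag{3.3}
$$

If $E>2a$, then $0<E/2<bE^\kappa$, that is, $E^{1-\kappa}<2b$. For $\kappa<1$ this proves (a). For $\kappa=1$ it contradicts $2b\le1$, which proves (b). In case (c) we have $N^\mu\le KT$, and the claim follows from (3.1) and (2.2). ∎

**Remark 3.2.** To recover the formulation of [5, Theorem 3.1], let $\mu\theta<t$ and put

$$
\Delta:=r(t-\mu\theta)-t(1-\theta)\mu=rt(1-\kappa).
$$

Part (a) of that theorem is the case $\Delta>0$. Here $1/(1-\kappa)=rt/\Delta$ and $1-\beta=(t-\mu\theta)/t$, so our part (a) yields

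$$
\ell(\hat u_\alpha,u^\dagger)\le\frac{2\eta_0}\alpha+C\,\alpha^{-r(t-\mu\theta)/\Delta}\,\eta_1^{rt/\Delta}+2\varphi_{\rm app}(2\alpha),\qquad C=(2^{1+\beta}K)^{rt/\Delta}.
$$

This is the bound of [5], with both factors $4$ replaced by $2$.

Part (b) of that theorem is the case $\Delta=0$. Fix $c>0$ with $2^{1+\beta}Kc^{1-\beta}\le1$, which is possible as $\beta<1$. Then the condition $\eta_1^{t/(t-\mu\theta)}<c\alpha$ of [5] implies $2b\le1$, and our part (b) yields

$$
\ell(\hat u_\alpha,u^\dagger)\le2\Big[\frac{\eta_0}\alpha+\varphi_{\rm app}(2\alpha)\Big].
$$

The clause on $\mu\theta=t$ is discussed in Section 4.2.

**Remark 3.3.** The extension to several noise terms [5, Remark 3.2] is obtained in the same way. Replace the last term in (2.4) by $\sum_{m=1}^M\eta_m\|F(u)-g^\dagger\|_{\mathcal Y_{\rm d}^m}^{\mu_m}$. Assume (2.7), and let Assumption C1 hold for each space $\mathcal Y_{\rm d}^m$. Define $\kappa_m$ and $b_m$ as above, and suppose that all $\kappa_m\le1$. Then (3.3) becomes

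$$
E\le a+\sum_{m=1}^M b_mE^{\kappa_m}.
$$

If $E>2a$, one term of the sum exceeds $E/(2M)$. Hence, provided that $2Mb_m\le1$ whenever $\kappa_m=1$,

$$
E\le\max\Big\{2a,\ \max_{m:\,\kappa_m<1}(2Mb_m)^{1/(1-\kappa_m)}\Big\}.
$$

The second main result of [5] concerns additive smoothing, and it reduces to the same scalar inequality. The case $\eta_1=0$ is covered by Theorem 3.1.

**Theorem 3.4.** *Let Assumptions A, B, and C2 and condition (2.7) hold with $\mu=t=1$ and $r>1$. If $\eta_1>0$ and $4C_{\mathcal T}\eta_1<\delta_0$, then*

$$
E\le\max\Big\{4a,\ \Big(\frac{4\eta_1}\alpha\,\gamma(4C_{\mathcal T}\eta_1)\Big)^{r/(r-1)}\Big\}.
$$

*Proof.* If $C_{\mathcal T}=0$, then $N=0$, and (3.2) gives $E\le a$. Otherwise, take $\delta:=4C_{\mathcal T}\eta_1$ and $\tilde b:=\eta_1\gamma(\delta)/\alpha$. By (2.6), (2.7), $L\le E$, and $T\le2\alpha E$,

$$
\frac{\eta_1}\alpha N\le\tilde b\,E^{1/r}+\frac E2.
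$$

Thus (3.2) gives $E\le2a+2\tilde bE^{1/r}$. As after (3.3), either $E\le4a$ or $E^{1-1/r}<4\tilde b$. ∎

Bounding the maximum by the sum gives [5, Theorem 3.4], with its constant $C$ equal to $4^{r/(r-1)}$. The exponent in that theorem presupposes $r>1$. For $r=1$, the same proof gives $E\le4a$ whenever $4\eta_1\gamma(4C_{\mathcal T}\eta_1)\le\alpha$.

## 4. Examples

### 4.1. White noise

Let $\mathcal Y$ be a real Hilbert space, $F_h=F$, and $g^{\rm obs}=g^\dagger+\sigma Z$, where $Z\in\mathcal Y_{\rm d}^*$ almost surely. Choose

$$
\mathcal S(g;g^{\rm obs})=\tfrac12\|g\|_{\mathcal Y}^2-\langle g^{\rm obs},g\rangle,\qquad \mathcal T(g;g^\dagger)=\tfrac12\|g-g^\dagger\|_{\mathcal Y}^2.
$$

Then $\operatorname{err}(u)=\sigma\langle Z,F(u)-g^\dagger\rangle$. We may therefore take $\eta_0=0$, $\eta_1=\sigma\|Z\|_{\mathcal Y_{\rm d}^*}$, $\mu=1$, and $t=2$. If Assumptions A and C1 hold with $r=2$, then $\kappa=1/2$ for every $\theta$, and Theorem 3.1(a) gives

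$$
E\le\max\big\{2\varphi_{\rm app}(2\alpha),\ 2^{2+\theta}K^2\,\sigma^2\|Z\|_{\mathcal Y_{\rm d}^*}^2\,\alpha^{\theta-2}\big\}\quad\text{almost surely}.
$$

This is the form of the bound behind [5, eq. (4.11)].

### 4.2. The limiting case $\mu\theta=t$

Although [5, Theorem 3.1] assumes $\mu\theta<t$, its last sentence asserts

$$
\ell(\hat u_\alpha,u^\dagger)\le C\Big[\frac{\eta_0}\alpha+\varphi_{\rm app}(2\alpha)\Big] \tag{4.1}
$$

also when $\Delta=0$, $\mu\theta=t$, and $C_{\mathcal T}\eta<1$, where we read $\eta$ as $\eta_1$. These exponents correspond to $\kappa=\beta=1$, the case of Theorem 3.1(c). That result gives (4.1) in two situations.

- If $K\eta_1\le1/2$, then (4.1) holds with $C=1$, because $\varphi_{\rm app}$ is nondecreasing.
- If $1/2<K\eta_1<1$ and $\varphi^{1+\varepsilon}$ is concave for some $\varepsilon>0$, then (4.1) holds with $C=(2-2K\eta_1)^{-1/\varepsilon}$.

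For the second statement, concavity and $\varphi(0)=0$ give $\varphi(\lambda^{1+1/\varepsilon}\tau)\le\lambda^{1/\varepsilon}\varphi(\tau)$ for $\lambda\ge1$. Substituting $\lambda^{1+1/\varepsilon}\tau$ for $\tau$ in (2.2) yields the known estimate $\varphi_{\rm app}(2\lambda\alpha)\le\lambda^{1/\varepsilon}\varphi_{\rm app}(2\alpha)$; cf. [11, Remark 2]. Now take $\lambda=(2-2K\eta_1)^{-1}$.

Without a further condition on $\varphi$, the threshold $1/2$ cannot be raised.

**Example 4.1.** Let all spaces and $D(F)$ equal $\mathbb R$, fix $\eta_1\in(1/2,1)$, and set

$$
F(u)=u,\qquad F_h(u)=(1-\eta_1)u,\qquad u^\dagger=g^{\rm obs}=0,
$$

$$
\mathcal S(g;g')=\mathcal T(g;g')=|g-g'|,\qquad \mathcal R(u)=\tfrac12(u-1)^2,\qquad \ell(u,v)=\tfrac12(u-v)^2.
$$

Since $\ell(u,0)=\mathcal R(u)-\mathcal R(0)+u$, Assumption A holds with $\varphi(\tau)=\tau$. Moreover, $\operatorname{err}(u)=\eta_1|u|$. Hence (2.4), (2.5), and (2.7) hold with $\eta_0=0$ and $\mu=\theta=t=C_\theta=C_{\mathcal T}=1$, and $C_{\mathcal T}\eta_1=K\eta_1<1$.

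For $\alpha=1/2$, the right-hand side of (4.1) vanishes, since $\varphi_{\rm app}(1)=0$. However, the functional in (1.1) is $2(1-\eta_1)|u|+\frac12(u-1)^2$, whose minimizer is $\hat u_\alpha=2\eta_1-1\ne0$. So (4.1) fails for every $C$.

## 5. Conclusion and outlook

Under the assumptions of [5], the error bounds for multiplicative and for additive smoothing both follow from one scalar inequality for the sum of the loss and the scaled residual. The limiting case $\mu\theta=t$ holds in the form of Theorem 3.1(c).

The proof uses minimality only through a comparison with $u^\dagger$. It therefore also applies to elements at which the functional in (1.1) is within $\epsilon$ of its infimum, with $\eta_0$ replaced by $\eta_0+\alpha\epsilon$. Since it controls the residual as well, it may be useful in the study of residual-based parameter choice rules.
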